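# A Tight Quasi-Polynomial Lower Bound under ETH for the Low-Rank Sparse Generalized Eigenvalue Problem with a Tridiagonal Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much structure a matrix pair $(A,B)$ needs for the $\ell_0$-penalized generalized eigenvalue problem to be tractable. Let $A$ be positive semidefinite of fixed rank $r$. For diagonal $B$ the problem is known to be solvable in polynomial time. We show that for tridiagonal $B$ and every $r\ge2$ its complexity is $n^{\Theta(r\log n)}$, where the lower bound assumes the Exponential Time Hypothesis (ETH). Under ETH the problem is therefore neither polynomial nor NP-hard. The lower bound needs only a condition number at most $n$ and $(\log n)^3$ bits of accuracy. At that accuracy and for rank two, we also determine the complexity under ETH when the condition number is at most $2^{(\log n)^\beta}$, with $\beta\in(0,1]$ rational: it is $n^{\Theta((\log n)^\beta)}$. An unconditional example has $n^{\Omega(r\log n)}$ candidate supports. For pentadiagonal $B$ arbitrarily close to the identity, both the rank-one problem and the $\ell_0$ minorization-maximization step are NP-hard.

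**Index Terms:** Exponential Time Hypothesis, minorization-maximization, sparse generalized eigenvalue problem, tridiagonal matrices.

## I. Introduction

The sparse generalized eigenvalue problem (sparse GEP) for a symmetric matrix $A$, a positive definite matrix $B$ and a penalty $\rho>0$ is

$$\max_{x\in\mathbb R^n}\ \{x^TAx-\rho\|x\|_0:\ x^TBx=1\}.\tag{1}$$

Sparse principal component analysis (PCA) is the case $B=I$. In sparse Fisher discriminant analysis with $r+1$ classes, $A$ is positive semidefinite of rank at most $r$ and $B$ is the within-class covariance. This covariance is tridiagonal when only neighboring features are correlated.

Song, Babu and Palomar [1] treat (1) by minorization-maximization (MM). For general $B$ they replace $\|x\|_0$ by a smoothed surrogate. For diagonal $B$ they can keep $\|x\|_0$, because the MM subproblem

$$\max_x\ \{a^Tx-\rho\|x\|_0:\ x^TBx=1\}\tag{2}$$

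then has a closed-form solution [1, Prop. 6 and Algorithm 4]. The diagonal case is also special for global optimization. It rescales to sparse PCA, which Asteris, Papailiopoulos and Karystinos [2] solve with $O(n^{r+1})$ operations per cardinality when $A\succeq0$ has fixed rank $r$. Their method lists the optimal supports of all rank-one problems drawn from the range of $A$. It is natural to ask how far the diagonal assumption can be relaxed.

For $A=aa^T$, problem (1) is a subset selection problem, and several positive answers are known. Das and Kempe [3] gave exact algorithms for tree-structured covariances and an approximation scheme for banded ones. Liu et al. [4] solved the tridiagonal case as a shortest path problem. Bhathena et al. treated trees [5] and, under additional assumptions, other structured graphs [6]. Gómez, Han and Lozano [7] obtained an approximation scheme for the banded penalized problem. On the negative side, Bienstock and Chen [8] proved weak NP-hardness at pathwidth two for a model with additional linear constraints. None of these results covers tridiagonal $B$ with $A$ of rank two.

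In this paper, we classify (1) by the bandwidth of $B$, as shown in Table I. One nonzero off-diagonal multiplies the exponent by $\log n$, and under ETH this factor cannot be removed. For rank two and high accuracy, we show that the factor is governed by the logarithm of the condition number, over the range stated in the abstract. We also show that (2), which is polynomial for tridiagonal $B$, is NP-hard at the next bandwidth.

**Table I.** Exact solution of (1) for $A\succeq0$ of fixed rank $r$.

| $B$ | $r=1$ | $r\ge2$ |
|---|---|---|
| diagonal | closed form | $n^{O(r)}$ [2] |
| tridiagonal | polynomial [3], [4] | $n^{\Theta(r\log n)}$ under ETH (Theorems 6, 9) |
| pentadiagonal | NP-hard (Theorem 10) | NP-hard for rank at most $r$ |

The order $n^{\log n}$ is familiar from parametric shortest paths. Gusfield [9] proved an upper bound of this order on the number of optimal paths. Carstensen [10] and Mulmuley and Shah [11] gave matching examples, and Gajjar and Radhakrishnan [12] made them planar. Several parameters are treated in [12], [13], and Nikolova et al. [14] used such bounds for nonconvex optimization over paths. Our upper bounds adapt this approach, and our Lemma 2 is inspired by the reflected, multiscale recursion of [10]–[12].

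Those examples do not by themselves give our lower bound, for two reasons. A count of optimal paths does not constrain the running time of an arbitrary algorithm. Moreover, their arc weights are chosen freely, whereas here about $n^2/2$ weights are determined by the entries of a tridiagonal matrix and of an $n\times r$ factor of $A$.

Section II restates the problem in terms of supports. Section III gives the lower bounds and Section IV the matching algorithms. Section V treats pentadiagonal matrices, and Section VI concludes.

*Notation:* $[n]=\{1,\dots,n\}$, and $\log$ has base two. $a_S$ is a subvector and $B_S$ a principal submatrix. $\kappa(B)$ is the spectral condition number, and $\lambda_{\max}(A,B)$ is the largest generalized eigenvalue. A symmetric matrix and its quadratic form share a symbol, so $Q(z)=z^TQz$. Inputs are rational, and "poly" denotes a polynomial in their bit length.

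## II. Problem Formulation

For nonempty $S\subseteq[n]$, put

$$F(S)=\lambda_{\max}(A_S,B_S)-\rho|S|.$$

The optimal value of (1) is $F^\star=\max_SF(S)$. We call $S$ *$\xi$-optimal* if $F(S)\ge F^\star-\xi\lambda_{\max}(A,B)$. The values $F(S)$ are algebraic numbers that can be compared, with each other or with a rational, in polynomial time.

The basic quantity for a rank-one matrix $aa^T$ is

$$\phi(S;a,B)=a_S^TB_S^{-1}a_S=\max_{\operatorname{supp}x\subseteq S}\,(2a^Tx-x^TBx),$$

with $\phi(\emptyset;a,B)=0$. It equals $\lambda_{\max}(a_Sa_S^T,B_S)$ for nonempty $S$. The maximizer $x^S$ is $B_S^{-1}a_S$ padded with zeros.

Let $\mu=B^{-1}a$ and $Z=[n]\setminus S$. The substitution $u=\mu-x$ gives

$$\phi(S;a,B)=\mu^TB\mu-E(Z),\tag{3}$$

where

$$E(Z)=\min\{u^TBu:\ u_Z=\mu_Z\}=\mu_Z^T\big((B^{-1})_Z\big)^{-1}\mu_Z .$$

The minimizing $u$ is $\mu-x^S$.

**Assumption 1 (ETH).** For some constant $c'>0$, no algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c'\nu})$.

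We use the following consequence [15]: for some $c_0>0$, no algorithm decides 3-colorability of $\nu$-vertex graphs in time $O(2^{c_0\nu})$.

## III. Lower Bound for Tridiagonal Matrices

We first encode a constraint system as the difference of a tridiagonal form and a low-rank form in integer variables. We then represent each integer variable by the support of a small block, and couple the blocks weakly.

### A. A Tridiagonal Test for Affine Functions

Order the cube $\{0,1\}^h$ by the reflected Gray code. That is, list $\{0,1\}^{h-1}$ with $\omega_h=0$, and then list it in reverse with $\omega_h=1$. Consecutive points differ in one coordinate. For each $a\in[h]$ and each value of $(\omega_{a+1},\dots,\omega_h)$, exactly one step changes coordinate $a$.

For $z:\{0,1\}^h\to\mathbb R$, let $\partial_az=z|_{\omega_a=1}-z|_{\omega_a=0}$. Write $\mathbb E$ for the average over the cube, and $\mathbb E_a$ for the average over the steps that change coordinate $a$. Given a positive integer $R$, set

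$$K=20h^2R^22^h,\qquad K_a=K^{h-a},\qquad \chi_a=2\omega_a-1,$$

and define

$$\ell(z)=\sum_aK_a\,\mathbb E[\partial_az],$$

$$q(z)=\sum_aK_a^2\,\mathbb E_a[(\partial_az)^2]+4\sum_{a<b}K_aK_b\,\mathbb E[z^2\chi_a\chi_b].$$

The first sum in $q$ couples only consecutive points, and the second is diagonal. Thus $q$ is tridiagonal in the Gray order.

**Example 1.** For $h=2$, let $z_1,\dots,z_4$ be the values at $00,10,11,01$. Then

$$q=\tfrac{K^2}{2}\big[(z_2-z_1)^2+(z_3-z_4)^2\big]+(z_3-z_2)^2+K(z_1^2-z_2^2+z_3^2-z_4^2).$$

For $z(\omega)=w+u\omega_1+v\omega_2$, this equals $(Ku+v)^2=\ell(z)^2$. The diagonal terms supply the cross term $2Kuv$.

**Lemma 2.** *Let $z$ take values in $\{R,\dots,2R-1\}$. If $z$ is affine, then $q(z)=\ell(z)^2$. Otherwise $q(z)\ge\ell(z)^2+1$.*

*Proof:* See Appendix A. ∎

### B. Encoding a Constraint System

Consider $dm$ variables $j_{i,p}\in\{0,\dots,N-1\}$, with $i\in[d]$ and $p\in[m]$. A *constraint system* specifies a nonempty set of allowed value pairs for each ordered pair of variables, including a variable paired with itself. A solution is an assignment under which all pairs are allowed. From now on we assume $d\le m$ and $\log N\le m$, and we put

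$$h=2m,\qquad R=mN^2,\qquad L=d(d+1)4^m,\qquad\delta=K^{-2m-2}.$$

**Proposition 3.** *In time $2^{O(m)}$ one can construct nonempty sets $D_1,\dots,D_L\subseteq\{R,\dots,2R-1\}$, a tridiagonal matrix $Q$, and a matrix $P\succeq0$ of rank at most $d$. Both matrices have entries of magnitude $2^{O(m^2)}$. On $\mathcal D=\prod_lD_l$ they satisfy:*

1. *$Q(z)-P(z)$ is either zero or at least $\delta$.*
2. *Its zeros are in bijection with the solutions of the constraint system.*
3. *$P(z-z')>0$ for any two distinct zeros $z,z'$.*

*Proof:* See Appendix B. ∎

### C. Selecting a Value by a Support

Problem (1) has continuous variables and charges the same price for every nonzero entry. The next result shows that a tridiagonal block can nevertheless choose freely from a prescribed set of integers, and display its choice at both of its ends. Put

$$\rho=7R^2,\qquad G=256R^3,\qquad\sigma=1-1/G.$$

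**Proposition 4.** *Let $D\subseteq\{R,\dots,2R-1\}$ be nonempty. In time polynomial in $R$ one can construct a tridiagonal matrix $T$ of order $2|D|+2$, a vector $b$ with entries of magnitude $R^{O(1)}$, and distinct index sets $S_z$ for $z\in D$, such that:*

1. *$(4R)^{-1}I\preceq T\preceq2^{21}R^8I$.*
2. *Each $S_z$ omits exactly two indices, and $\phi(S_z;b,T)\ge1/2$ does not depend on $z$.*
3. *The first and last entries of $x^{S_z}$ both equal $\sigma z$.*
4. *On every other set $S$, the value $\phi(S;b,T)-\rho|S|$ is smaller by at least $1$ than on the sets $S_z$.*

*Proof:* See Appendix C. ∎

### D. Coupling the Blocks

Apply Proposition 4 to $D_1,\dots,D_L$. Let $B_0$ be the direct sum of the resulting matrices, and let $a$ be the concatenation of the vectors. The dimension satisfies $4^m\le n\le4RL$.

Each $z\in\mathcal D$ determines a support $S(z)$ of size $n-2L$. Let $x^z$ be the maximizer associated with $\phi(S(z);a,B_0)$. The number

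$$\alpha=\phi(S(z);a,B_0)=a^Tx^z=B_0(x^z)$$

is independent of $z$ and is at least $1$.

Let $x_l^-$ and $x_l^+$ be the first and last entries of block $l$, and define

$$\tilde Q(x)=\sigma^{-2}\Big(\sum_lQ_{ll}(x_l^-)^2+2\sum_{l<L}Q_{l,l+1}\,x_l^+x_{l+1}^-\Big),$$

$$\tilde P(x)=\sigma^{-2}P(x_1^-,\dots,x_L^-).$$

Then $\tilde Q(x^z)=Q(z)$ and $\tilde P(x^z)=P(z)$. Since $x_l^+$ and $x_{l+1}^-$ are adjacent coordinates, $\tilde Q$ is tridiagonal. Our instance is

$$A=aa^T+\eta\alpha\tilde P,\qquad B=B_0+\eta\tilde Q,\qquad\rho=7R^2.\tag{4}$$

Here $A\succeq0$ has rank at most $d+1$, and $B$ is tridiagonal. Let $\theta=\alpha-\rho(n-2L)$.

**Proposition 5.** *One can compute, in time $2^{O(m)}$, rationals $\eta>0$ and $\gamma\ge2^{-O(m^2)}$ such that $B\succ0$, $\kappa(B)\le2^{25}R^9$ and $\lambda_{\max}(A,B)\le2^{O(m^2)}$, with the following property. If the constraint system has a solution, then $F^\star\ge\theta$. Otherwise $F^\star\le\theta-\gamma$.*

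*Proof:* See Appendix D. ∎

### E. The Lower Bounds

**Theorem 6.** *Under Assumption 1, there is an absolute constant $c>0$ with the following property. Fix $r\ge2$ and a rational $\beta\in(0,1]$, and let $\xi=2^{-(\log n)^3}$. No algorithm with running time*

$$n^{cr(\log n)^\beta}\cdot\mathrm{poly}$$

*finds a $\xi$-optimal support on all instances of (1) in which $A\succeq0$ has rank at most $r$, $B$ is tridiagonal, and $\log\kappa(B)\le(\log n)^\beta$.*

*Proof:* Take a graph with $\nu$ vertices, where $\nu$ is large in terms of $r$ and $\beta$. Put $d=r-1$ and $s=\lceil m^\beta/40\rceil$, and choose the least $m$ with $dms\ge\nu$. Then $dms\le2\nu$.

Add isolated vertices and split the graph into $dm$ groups of $s$ vertices. Introduce one variable per group, whose $N=3^s$ values are the colorings of that group. For two different groups, allow the pairs that leave no monochromatic edge between them. For a group paired with itself, allow $(u,u)$ when $u$ is a proper coloring. If some allowed set is empty, the graph is not 3-colorable. Otherwise we have a constraint system that is solvable exactly when the graph is 3-colorable.

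Construct (4). For large $m$ we have $2m\le\log n\le3m$ and

$$\log\kappa(B)\le25+9\log m+29s\le m^\beta\le(\log n)^\beta .$$

Also $\xi\lambda_{\max}(A,B)<\gamma/4$, because $\xi\le2^{-8m^3}$. By Proposition 5, a $\xi$-optimal support satisfies $F(S)\ge\theta-\gamma/2$ exactly when the graph is 3-colorable.

The construction, this test and the polynomial factor all cost $2^{O(m)}=2^{o(\nu)}$. The remaining factor in the running time has logarithm

$$cr(\log n)^{1+\beta}\le18c\,d\,m^{1+\beta}\le720c\,dms\le1440c\,\nu .$$

Any $c<c_0/1440$ therefore gives a contradiction. ∎

Smoothing does not remove the obstruction when its parameters are small. Consider the surrogate $g_p(t)=1-e^{-|t|/p}$. Its smoothed version in [1] is

$$g_p^\epsilon(t)=\begin{cases}g_p'(\epsilon)t^2/(2\epsilon),&|t|\le\epsilon,\\ g_p(t)-g_p(\epsilon)+\epsilon g_p'(\epsilon)/2,&|t|>\epsilon.\end{cases}$$

**Corollary 7.** *Replace $\|x\|_0$ in (1) by $\sum_ig_p^\epsilon(x_i)$, with $p$ and $\epsilon$ part of the input. The conclusion of Theorem 6 then holds for estimating the optimal value within $\xi\lambda_{\max}(A,B)$.*

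*Proof:* Concavity gives $g_p-g_p(\epsilon)\le g_p^\epsilon\le g_p$. In particular the smoothed optimum is at least $F^\star$.

Take $p=\tau^2$ and $\epsilon=\tau^3$, with $\zeta=\tau\sqrt{n\|B\|_2}\le1/2$. Given a feasible $x$, delete its entries of magnitude at most $\tau$ and renormalize to obtain a feasible $x'$. The two vectors are within $2\zeta$ in the $B$-norm, so $|A(x)-A(x')|\le4\zeta\lambda_{\max}(A,B)$. Moreover,

$$\sum_ig_p^\epsilon(x_i)\ge\|x'\|_0-ne^{-1/\tau}-n\tau\ge\|x'\|_0-2n\tau .$$

A suitable $\tau=2^{-O(m^2)}$ thus places the smoothed optimum in $[F^\star,F^\star+\gamma/4]$. An estimate with error below $\gamma/4$ still separates the two cases of Proposition 5. ∎

The next result needs no complexity assumption. It shows that the candidate list used in [2] cannot stay polynomial when $B$ is tridiagonal.

**Theorem 8.** *For every $r\ge2$ and infinitely many $n$, there are a tridiagonal $B\succ0$, a penalty $\rho>0$ and a subspace $\mathcal V\subseteq\mathbb R^n$ of dimension at most $r$ with the following property. At least $n^{(r-1)(\log n)/25}$ different sets occur as the unique optimal support of (1) for some $A=vv^T$ with $v\in\mathcal V$.*

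*Proof:* Take $d=r-1$ and $N=2^m$, and allow all pairs. Then $Q-P$ has $2^{dm^2}$ zeros in $\mathcal D$, and $n\le2^{5m}$ for large $m$. Take $B$ and $\rho$ from (4), with $\eta$ to be chosen, and let $\mathcal V=\operatorname{span}(a)+\operatorname{range}(\tilde P)$.

For a zero $z^*$, put $v=a+\eta\tilde Px^{z^*}$. Differentiating in $\eta$ gives

$$\begin{aligned}\phi(S(z);v,B)&=\alpha+\eta\,[2z^TPz^*-Q(z)]+O(\eta^2)\\&=\alpha+\eta\,[P(z^*)-P(z-z^*)-(Q-P)(z)]+O(\eta^2).\end{aligned}$$

By Proposition 3, the bracket is maximized over $\mathcal D$ only at $z=z^*$. Supports not of the form $S(z)$ lose at least $1$ at $\eta=0$. There are finitely many supports and zeros. Hence one sufficiently small $\eta>0$ makes $S(z^*)$ the unique optimum for every $z^*$. ∎

## IV. Matching Upper Bounds

Let $A\succeq0$ have rank $r$. Symmetric elimination gives $A=V\Omega^{-1}V^T$, with $V\in\mathbb Q^{n\times r}$ and $\Omega$ positive diagonal. By the Cauchy–Schwarz inequality,

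$$F(S)=\max_{c\ne0}\ \frac{\phi(S;Vc,B)-\rho|S|\,\Omega(c)}{\Omega(c)}.\tag{5}$$

Call the positions outside $S$, together with $0$ and $n+1$, the *zeros* of $S$. For tridiagonal $B$, the matrix $B_S$ splits at these positions. Thus $\phi(S;Vc,B)$ is the sum, over consecutive zeros $i<j$, of the quadratic forms

$$\phi_{ij}(c)=\phi(\{i+1,\dots,j-1\};Vc,B).$$

For fixed $c$, maximizing the numerator of (5) is the dynamic program of [4]. We run it for all $c$ at once.

**Theorem 9.** *Let $A\succeq0$ have rank $r\ge1$, and let $B\succ0$ be tridiagonal.*

1. *An optimal support can be found in time $n^{O(r\log n)}\cdot\mathrm{poly}$.*
2. *If $r=2$ and $0<\xi\le1/2$, a $\xi$-optimal support can be found in time $n^{O(\log\kappa(B)+\log\log(n/\xi))}\cdot\mathrm{poly}$.*

*Proof:* See Appendix E. ∎

Part 1 matches Theorem 6 at $\beta=1$ for every $r\ge2$. Part 2 matches it at $r=2$ for every $\beta$. Part 1 also shows that under ETH the fixed-rank tridiagonal problem is not NP-hard, since otherwise 3-SAT would have a quasi-polynomial algorithm.

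For a fixed vector $a$, adding a counter for $|S|$ to the dynamic program maximizes $\phi(S;a,B)$ at each cardinality. The value of (2) is $\max_{S\ne\emptyset}\{\sqrt{\phi(S;a,B)}-\rho|S|\}$. Therefore the exact MM step of [1] extends to tridiagonal $B$ at polynomial cost.

## V. Pentadiagonal Matrices

Unless P = NP, this extension stops at the next bandwidth, however small the off-diagonal entries are.

**Theorem 10.** *Fix $\varepsilon>0$ and restrict $B$ to be pentadiagonal with $\|B-I\|_2\le\varepsilon$. Finding an optimal support of (1) with $A=aa^T$ is NP-hard. Finding an optimal support of (2) is NP-hard under polynomial-time Turing reductions.*

*Proof:* See Appendix F. ∎

## VI. Conclusions

We have determined how far the diagonal special case of the sparse GEP extends to banded matrices. The exact MM step remains polynomial for tridiagonal $B$ and is NP-hard for pentadiagonal $B$. Under ETH, global optimization for positive semidefinite $A$ of fixed rank $r\ge2$ has complexity $n^{\Theta(r\log n)}$ already for tridiagonal $B$.

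These are worst-case statements about exact or highly accurate solutions, and they do not exclude fast algorithms at moderate accuracy. We have not settled the exact tridiagonal problem for bounded condition number, or the optimal dependence on the condition number for $r\ge3$.

## Appendix A: Proof of Lemma 2

Put $\delta_a=\mathbb E[\partial_az]=2\,\mathbb E[z\chi_a]$. Then

$$q-\ell^2=\sum_{a\le b}K_aK_b\,e_{ab},$$

where $e_{aa}=\mathbb E_a[(\partial_az)^2]-\delta_a^2$ and, for $a<b$, $e_{ab}=4\,\mathbb E[z^2\chi_a\chi_b]-2\delta_a\delta_b$. Since $|z|\le2R$ and $|\partial_az|\le R$, every $|e_{ab}|$ is at most $18R^2$.

Suppose that $\partial_az$ is constant. Then $z=\delta_a\chi_a/2+w$, where $w$ does not depend on $\omega_a$. For $b\ne a$,

$$\mathbb E[z^2\chi_a\chi_b]=\delta_a\,\mathbb E[w\chi_b]=\delta_a\delta_b/2 .$$

Hence $e_{ab}=0$ for all $b\ge a$. This proves the affine case.

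Otherwise, let $a$ be the first index for which $\partial_az$ is not constant. All terms whose first index is below $a$ vanish. For $b<a$ we have $\partial_b\partial_az=\partial_a\partial_bz=0$. Thus $\partial_az$ depends only on $\omega_{a+1},\dots,\omega_h$, and in particular $a<h$.

The Gray code has one step in direction $a$ for each value of these coordinates, so $e_{aa}=\operatorname{Var}(\partial_az)$. A nonconstant integer function on $M\ge2$ equally likely points has variance at least $(1-1/M)/M$. Therefore $e_{aa}\ge2^{-h}$.

There are at most $h^2$ remaining terms, each with weight at most $K_a^2/K$. Using $K_a\ge K$, we obtain

$$q-\ell^2\ge K_a^2\Big(2^{-h}-\frac{18h^2R^2}{K}\Big)=\frac{2h^2R^2K_a^2}{K}\ge1.\qquad∎$$

## Appendix B: Proof of Proposition 3

For each $i\in\{0,\dots,d\}$ and $k\in[d]$, take a function $z^{ik}$ on $\{0,1\}^{2m}$. Concatenate these functions, each in Gray order, to form $z\in\mathbb R^L$. For $p,p'\in[m]$, restrict the values as follows, where $e_p$ denotes a unit vector:

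- $z^{ik}(0)=R$.
- $z^{ik}(e_p)\in R+N\cdot\{0,\dots,N-1\}$ for $i\ge1$, and $z^{0k}(e_p)=R$.
- $z^{ik}(e_{m+p})\in R+\{0,\dots,N-1\}$.
- For $i\ge1$, $z^{ik}(e_p+e_{m+p'})=R+Nu+v$ for some pair $(u,v)$ allowed for $(j_{i,p},j_{k,p'})$.

All other values range over $\{R,\dots,2R-1\}$. This defines $\mathcal D$.

Let $y(z)$ be the vector with entries $y_{ik}=\ell(z^{ik})$. Let $\mathcal Y$ be the $d$-dimensional subspace defined by

$$y_{ik}=NK^my_{0i}+y_{0k},\qquad i,k\in[d],\tag{6}$$

and let $\Pi$ be the orthogonal projector onto it, which is rational. Put

$$Q(z)=\sum_{i,k}q(z^{ik}),\qquad P(z)=\|\Pi y(z)\|_2^2 .$$

The bounds on time and magnitude follow from $\log K=O(m)$. We have

$$Q(z)-P(z)=\sum_{i,k}\big(q(z^{ik})-\ell(z^{ik})^2\big)+\operatorname{dist}(y(z),\mathcal Y)^2 .$$

By Lemma 2, this is at least $1$ unless every $z^{ik}$ is affine. In the affine case,

$$z^{ik}(\omega)=R+N\sum_pu^{ik}_p\omega_p+\sum_pv^{ik}_p\omega_{m+p},\tag{7}$$

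with digits in $\{0,\dots,N-1\}$ and $u^{0k}=0$.

Write $\langle v\rangle=\sum_pK^{m-p}v_p$. This integer lies in $[0,K^m)$ and determines $v$. Then $y_{ik}=NK^m\langle u^{ik}\rangle+\langle v^{ik}\rangle$ is an integer.

If an equation in (6) fails, it fails by at least $1$. Its coefficient vector has norm at most $NK^m+2\le K^{m+1}$, so $\operatorname{dist}(y,\mathcal Y)^2\ge\delta$.

If (6) holds, uniqueness of the digits gives $u^{ik}=v^{0i}$ and $v^{ik}=v^{0k}$. The fourth restriction then says that $j_{i,p}=v^{0i}_p$ is a solution.

Conversely, a solution defines a zero through (7). All its values are in range, because $m(N^2-1)\le R-1$. Finally, distinct solutions give distinct vectors $y\in\mathcal Y$, which proves part 3. ∎

## Appendix C: Proof of Proposition 4

For $z\in D$, put $y=2R-z\in[R]$ and define two nodes $s_y<t_y$ by

$$\frac1{t_y}=G+2y,\qquad\frac1{s_y}=G+2y+\frac{2y^2}{3R^2-y^2}.$$

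The last fraction lies in $[2/(3R^2),1]$. Hence the intervals $[s_y,t_y]$ are disjoint and lie in $(0,1/G)$. Add the two end nodes $\pm1/G$, and index the coordinates by all nodes in increasing order.

For a vector $u$, let $f_u$ be its piecewise linear interpolant with $f_u(\pm1)=0$. Define the tridiagonal matrix $T$ by

$$u^TTu=\int_{-1}^1f_u'(t)^2\,dt .$$

The reciprocals of the positive nodes lie in $[G,2G]$ and differ by at least $1/(2R^2)$. Every mesh interval thus has length at least $1/(8R^2G^2)$, so $\|T\|_2\le32R^2G^2=2^{21}R^8$. The Cauchy–Schwarz inequality gives $u_i^2\le u^TTu$ for each of the at most $4R$ coordinates. This proves part 1.

Let $b=T\mu$, where

$$\mu(s_y)=y(1+s_y),\qquad\mu(t_y)=y(1-t_y),\qquad\mu(\pm1/G)=2R\sigma .$$

By (3), the value $\phi(S;b,T)-\rho|S|$ equals a constant plus the score $\rho|Z|-E(Z)$. The minimizer defining $E(Z)$ is the piecewise linear function that vanishes at $\pm1$, agrees with $\mu$ on $Z$, and has no other breakpoints.

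For $Z=\{s_y,t_y\}$, this function is $y(1+t)$ to the left of $s_y$ and $y(1-t)$ to the right of $t_y$. Therefore

$$E(Z)=y^2\Big[(1+s_y)+\frac{(s_y+t_y)^2}{t_y-s_y}+(1-t_y)\Big]=y^2\Big[2+\frac4{1/s_y-1/t_y}\Big]=6R^2,$$

and the score is $8R^2$. Let $S_z$ be the complement of this set. At both end nodes, $x^{S_z}=\mu-u$ equals $(2R-y)\sigma=\sigma z$. In particular $\phi(S_z;b,T)=T(x^{S_z})\ge\sigma^2z^2\ge1/2$. This proves parts 2 and 3.

Every other $Z$ falls into one of three cases.

1. If $|Z|\le1$, the score is at most $7R^2$.
2. If $Z$ consists of the two end nodes, then $E(Z)=8R^2\sigma\ge7R^2$, so the score is at most $7R^2$.
3. Otherwise, label $s_y$ and $t_y$ by $y$, and the end nodes by $2R$. Then $Z$ contains two nodes with different labels. Each value of $\mu$ is within $1/4$ of its label, and the two nodes are at most $2/G$ apart. Hence $E(Z)\ge G/8=32R^3\ge\rho|Z|$, and the score is nonpositive.

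This proves part 4. ∎

## Appendix D: Proof of Proposition 5

Write $|x|^2=B_0(x)$. Put

$$\Lambda=1+a^TB_0^{-1}a+4R\sum_{i,j}\big(|\tilde P_{ij}|+|\tilde Q_{ij}|\big)=2^{O(m^2)},$$

$$\eta=\frac{\delta}{8\Lambda^3},\qquad\gamma=\frac{\eta\delta}{4\Lambda}.$$

The bilinear forms $\tilde P$, $\tilde Q$ and $\tilde Q-\tilde P$ have norm at most $\Lambda$ with respect to $|\cdot|$. Also $1\le\alpha\le\Lambda$. Since $\eta\Lambda\le1/8$, we have $\frac12B_0\preceq B\preceq2B_0$, which gives the bound on $\kappa(B)$.

For every nonempty $S$,

$$\lambda_{\max}(A_S,B_S)\le\frac{\phi(S;a,B_0)+\eta\Lambda^2}{1-\eta\Lambda}\le\phi(S;a,B_0)+\frac12 .$$

Thus $\lambda_{\max}(A,B)\le2\Lambda$. The value $\phi(S;a,B_0)-\rho|S|$ is additive over blocks. By Proposition 4, every support not of the form $S(z)$ therefore has $F(S)\le\theta-1/2\le\theta-\gamma$.

If the system has a solution, take the corresponding zero $z$ of $Q-P$. Then

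$$A(x^z)=\alpha\big(\alpha+\eta P(z)\big)=\alpha B(x^z),$$

so $F(S(z))\ge\theta$.

Suppose there is no solution, and fix $z\in\mathcal D$. Write any $x$ supported in $S(z)$ as $x=sx^z/\sqrt\alpha+v$, with $a^Tv=0$. Since $B_0x^z$ agrees with $a$ on $S(z)$, we have $|x|^2=s^2+|v|^2$ and $(a^Tx)^2=\alpha s^2$. Using $(\tilde Q-\tilde P)(x^z)\ge\delta$, we get

$$\begin{aligned}\frac{A(x)-\alpha B(x)}{\alpha}&=-|v|^2-\eta(\tilde Q-\tilde P)(x)\\&\le-|v|^2-\frac{\eta\delta}{\Lambda}s^2+2\eta\Lambda|s||v|+\eta\Lambda|v|^2\\&\le-\frac38|v|^2-\frac{3\eta\delta}{4\Lambda}s^2\\&\le-2\gamma|x|^2\le-\gamma B(x).\end{aligned}$$

The third line uses $2\eta\Lambda|s||v|\le|v|^2/2+2\eta^2\Lambda^2s^2$. Since $\alpha\ge1$, it follows that $F(S(z))\le\theta-\gamma$. ∎

## Appendix E: Proof of Theorem 9

*The layered graph.* Fix an integer $W\ge2$. Whenever $j-i>W$, replace $\phi_{ij}$ by

$$(\phi_{i,n+1}-\phi_{0,n+1})+\phi_{0j}.\tag{8}$$

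Scan the positions from left to right. The state records the distance to the last zero, capped at $W$, and whether an element of $S$ has been seen.

A gap of length at most $W$ collects $\phi_{ij}$ on reaching $j$. A longer gap collects the first part of (8) at position $i+W$ and the second part at $j$. Each element of $S$ pays $\rho\,\Omega(c)$.

Nonempty supports now correspond to source–sink paths with $n+1$ steps and at most $2W+2$ states per layer. The best path is given by a $(\max,+)$ product of $n+1$ matrices whose finite entries are quadratic forms in $c$. We evaluate this product along a balanced binary tree and store a path with each entry. One multiplication is determined by the signs of $O(W^4)$ differences of path weights. All path weights have polynomial bit length.

*Part 1.* Take $W=n+1$, so that nothing is replaced. We use the following result [16, Theorem 13.22]. The sign vectors realized on $\mathbb R^r$ by $s$ integer polynomials of degree two can be listed in time $s^{r+1}2^{O(r)}\cdot\mathrm{poly}$.

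Process the tree level by level, as in the sign-counting argument of [17]. Once the paths stored at one level are fixed, the next level is determined by the signs of $O(n^5)$ quadratic forms. Branch over their $n^{O(r)}$ realizable sign vectors, breaking ties by a fixed rule. After $\lceil\log(n+1)\rceil$ levels we have $n^{O(r\log n)}$ supports.

For any $c$, the branch that follows the signs at $c$ yields a support maximizing the numerator of (5). Taking the $c$ that belongs to an optimal support shows that the list contains an optimum. We return the listed support with the largest $F$.

*Part 2.* Let $\kappa=\kappa(B)$ and $\Sigma=B^{-1}$. The replacement (8) is exact if $i=0$ or $j=n+1$. Otherwise, applying (3) to the sets $\{i\}$, $\{j\}$ and $\{i,j\}$ shows that its error has magnitude

$$|E(\{i\})+E(\{j\})-E(\{i,j\})|\le\frac{|\Sigma_{ij}|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\,E(\{i,j\}).$$

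The inequality holds because a $2\times2$ correlation matrix with off-diagonal entry $t$ has eigenvalues $1\pm t$. In addition,

$$E(\{i,j\})\le\phi_{0,n+1}(c)\le\lambda_{\max}(A,B)\,\Omega(c).$$

In the series $\Sigma=\|B\|_2^{-1}\sum_{k\ge0}(I-B/\|B\|_2)^k$, the terms with $k<j-i$ have zero $(i,j)$ entry. Since $\Sigma_{ii},\Sigma_{jj}\ge\|B\|_2^{-1}$, the correlation above is at most $\kappa e^{-W/\kappa}$.

Choose $W\ge\kappa\ln(2n\kappa/\xi)$, within a constant factor of this bound, or $W=n+1$ if that is smaller. Then the quotient in (5) changes by at most $\xi\lambda_{\max}(A,B)/2$, for every $S$ and $c$.

Now put $c=(1,t)$. At each tree node, store a partition of the $t$-axis into points and open intervals, with an optimal path for every matrix entry on every cell. To multiply, overlay the two partitions and subdivide each cell at the roots of the $O(W^4)$ quadratic differences. The number of cells grows by a factor $O(W^4)$ per level. All endpoints are roots of rational quadratics of polynomial bit length. The total time is thus $n^{O(\log W)}\cdot\mathrm{poly}$.

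The root lists an optimal path of the modified problem for every $t$. The directions $(1,t)$ are dense among the lines through the origin. Hence the listed support with the largest $F$ is $\xi$-optimal. ∎

## Appendix F: Proof of Theorem 10

We use the standard running-sum encoding of Subset Sum, with a contraction that keeps $B$ near the identity. Scale the instance so that its weights $w_1,\dots,w_m$ lie in $(0,1]$, and let $w_0$ be the target. Fix a rational $0<\tau\le\min\{1/2,\varepsilon/7\}$.

Let $x=(d_1,s_1,\dots,d_m,s_m)$. Put $u_0=0$ and $u_i=s_i-8m$ for $i\ge1$, and define $C$ and $b$ through the residuals in

$$\|Cx-b\|_2^2=\sum_i(d_i-1)^2+\sum_i(u_i-\tau u_{i-1}-\tau^iw_id_i)^2+\tau^2(u_m-\tau^mw_0)^2 .$$

Each residual involves at most three consecutive coordinates, so $B=C^TC$ is pentadiagonal. In a suitable order, the first $2m$ rows of $C$ form a unit lower triangular matrix within $2\tau$ of $I$. The last row has norm $\tau$. Hence $B\succ0$ and $\|B-I\|_2\le4\tau+5\tau^2\le\varepsilon$.

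Suppose that $\|Cx-b\|_2^2+\|x\|_0\le2m$. Every residual then has magnitude at most $\sqrt{2m}$. This gives $|d_i|\le1+\sqrt{2m}$ and, by induction, $|u_i|\le1+3\sqrt{2m}<8m$. Thus all $m$ entries $s_i$ are nonzero.

Each $d_i$ contributes $(d_i-1)^2+\mathbf 1[d_i\ne0]\ge1$, with equality only for $d_i\in\{0,1\}$. It follows that the total is exactly $2m$, all $d_i$ are binary, and all other residuals vanish. Hence $u_m=\tau^m\sum_iw_id_i=\tau^mw_0$. Conversely, any solution of Subset Sum gives a total of $2m$.

Put $a=C^Tb$ and $\theta'=\|b\|_2^2-2m$, which is positive because $b$ has an entry $8m$. We have shown that

$$\phi(S;a,B)\le\theta'+|S|\quad\text{for all }S,\tag{9}$$

with equality for some $S$ exactly when the instance is solvable. Such an $S$ has $m\le|S|\le2m$. Taking $\rho=1$ proves the claim for (1).

For (2), consider each $k\in\{m,\dots,2m\}$ in turn. Choose a rational $\rho$ of polynomial bit length with

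$$\sqrt{\theta'+k+1}-\sqrt{\theta'+k}<\rho<\sqrt{\theta'+k}-\sqrt{\theta'+k-1}.$$

By strict concavity, $k$ is the unique maximizer of $\sqrt{\theta'+j}-\rho j$ over integers $j\ge0$. If some set of size $k$ attains equality in (9), then every optimal support of (2) does too. Solving these $m+1$ instances therefore decides Subset Sum. ∎
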